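# A short proof of the consistency theorem behind the bias bound approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bias bound approach of Schennach (2015) fits a power law envelope to an empirical Fourier transform. Its main theorem states that the fitted exponent recovers the smoothness of the unknown function. The original proof combines a Lebesgue decomposition, Birkhoff's recurrence theorem and an analysis of the points where the envelope touches the data. We give a short, self-contained proof that needs none of these: one average produces a large Fourier value in every octave, and two such values eliminate all incorrect exponents at once. The setting is iid sampling, with two moment conditions, a derivative of bounded variation that has a jump, and a frequency window that grows slowly enough. These hypotheses are weaker than the original ones, and the exponent is recovered almost surely. We also identify the limits of the two estimated constants. One original conclusion, about the low-frequency constant, turns out to require a sign condition that is automatic in density estimation.

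## 1 Introduction

At the bandwidth that minimizes mean squared error, the bias of a kernel estimator is generally too large to ignore. One response is to widen the confidence interval by an estimated upper bound on that bias. Schennach (2015, 2020) obtains such a bound from the Fourier transform $\phi$ of the function of interest. An envelope

$$|\phi(\xi)|\le \min\{B,\ A|\xi|^{-r}\}$$

gives a bias bound of order $h^{r-1}$ at bandwidth $h$. She estimates $(A,r)$ by the line of least area lying above the empirical transform on a log-log plot. The method rests on Theorem 1 of Schennach (2015), which gives the large-sample behavior of these estimates.[^1]

The difficulty is that $\phi$ may oscillate and vanish at arbitrarily high frequencies, so an upper bound on $|\phi|$ does not by itself determine the fitted slope. The original argument uses ergodic theory to make $|\phi|$ return close to its envelope at nearly regular intervals. It then follows the point of contact with the fitted line as the sample grows.

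We observe that much less is needed. Lines over a frequency window $[a,b]$ are ranked by their height at the single frequency $\sqrt{ab}$. An error of one unit in the slope inflates this height by a diverging factor, so constant factors do not matter. It suffices that $\xi^r|\phi(\xi)|$ exceed *some* positive constant at one fixed frequency and at one frequency in $[b/2,b]$. Both frequencies come from a classical averaging formula for the atoms of a measure. The sampling error is handled by an elementary exponential inequality that treats bounded and unbounded responses together. We prove both tools in full.

The original theorem has three conclusions. We obtain those on $\hat r$ and $\hat A$ as stated, and strengthen them. The conclusion on $\hat B$ is false without an additional condition. We prove it in every case in which it is true and give the correct limit in the others.

Section 2 states the results, and Section 3 compares the argument with earlier work. Sections 4 and 5 treat data-driven frequency windows and give examples. The appendix contains the proofs, of which the first three make up the entire proof of the main theorem.

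[^1]: Theorem numbers, and our comments on statements and proofs, refer to the 2015 working paper. We have not been able to consult the full text of the 2020 journal version. We know of no other proof.

## 2 Main results

### 2.1 Notation and definitions

Let $X$ and $Y$ be real random variables, where $X$ has Lebesgue density $f_X$. Write $\hat E$ for the average over a sample of size $n$, and set

$$f(x)=E[Y|X=x]f_X(x),\qquad \phi(\xi)=E[Ye^{i\xi X}]=\int f(x)e^{i\xi x}dx,\qquad \hat\phi(\xi)=\hat E[Ye^{i\xi X}].$$

Density estimation is the case $Y=1$. Throughout, $t_n=(\ln n/n)^{1/2}$.

**Definition 1** *For an integer $r\ge2$, let $\mathcal F^r$ be the set of integrable $f:\mathbb R\to\mathbb R$ such that*

*(i) $f,\dots,f^{(r-2)}$ are locally absolutely continuous;*

*(ii) $f^{(r-1)}$ has a right-continuous version with finite total variation and at least one jump;*

*(iii) $f,\dots,f^{(r-1)}$ tend to zero at $\pm\infty$.*

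*For such $f$, let $A_0$ be the total variation of $f^{(r-1)}$ and let $B_0=\int|f(x)|dx$.*

The set $\mathcal F^r$ contains Schennach's classes $\mathcal F^r_{A,B}$. Those classes require $A_0\le A$ and $B_0\le B$, so $A_0$ and $B_0$ are the minimal constants in her theorem. They also require absolute continuity of $f^{(r-1)}$ to fail on a finite nonempty set, and only there. This forces a jump, since a measure that is absolutely continuous off a finite set and has no atoms is absolutely continuous. As in her integrations by parts and her triangular example, $f^{(r-1)}$ is understood as a function whose indefinite integral is $f^{(r-2)}$.

### 2.2 "Oracle" envelope

The following lemma is all that we need to know about $f$.

**Lemma 1** *Let $f\in\mathcal F^r$ and $G(\xi)=\xi^r|\phi(\xi)|$ for $\xi>0$. Then*

$$\sup_{\xi>0}G(\xi)\le A_0\qquad\text{and}\qquad\liminf_{T\to\infty}\ \max_{T\le\xi\le2T}G(\xi)>0.$$

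For a lower cutoff $\underline\xi>0$, the best envelope constant at frequencies above $\underline\xi$ is therefore

$$A^*=\sup_{\xi\ge\underline\xi}G(\xi)\in(0,A_0].$$

### 2.3 Feasible envelope

Schennach's estimators are $\hat B=\hat E|Y|$ and the pair $(\hat A,\hat r)$ solving

$$\min_{A>0,\ s\in\{0,1,2,\dots\}}\ \int_{\ln\underline\xi}^{\ln\bar\xi_n}(\ln A-s\lambda)\,d\lambda\quad\text{subject to}\quad|\hat\phi(\xi)|\le A\xi^{-s}\ \text{ on }[\underline\xi,\bar\xi_n].\tag{1}$$

Any convention may be used in samples where (1) does not have a unique solution.

**Assumption 1** *The observations are iid copies of $(X,Y)$, with $E[Y^2]<\infty$ and $E|XY|<\infty$.*

**Assumption 2** *$f\in\mathcal F^r$ for some unknown integer $r\ge2$.*

**Assumption 3** *$\underline\xi>0$ is fixed, $\bar\xi_n\to\infty$ and $t_n\bar\xi_n^{\,r}\to0$.*

The hypotheses of the original theorem imply these. That theorem also assumes a bounded conditional variance and, for unbounded $Y$, the stronger condition $n^{-1/2}(\ln n)\bar\xi_n^{\,r}\to0$. The next bound makes both unnecessary.

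**Lemma 2** *Under Assumption 1, $\sup_{0\le\xi\le n}|\hat\phi(\xi)-\phi(\xi)|=O(t_n)$ almost surely.*

**Theorem 1** *Let Assumptions 1–3 hold.*

*(i) Almost surely, for all large $n$, problem (1) has a unique solution and $\hat r=r$. In particular, $P[\hat r=r]\to1$.*

*(ii) $\hat A\to A^*$ almost surely. In particular, $\hat A-A_0=O_p(1)$.*

*(iii) $\hat B-E|Y|=O_p(n^{-1/2})$ and $E|Y|\ge B_0$. In particular, $\hat B-B_0=O_p(n^{-1/2})$ if and only if*

$$E\big[\,|Y|\ \big|\,X\big]=\big|E[Y|X]\big|\quad\text{almost surely.}\tag{2}$$

The last statements of (i), (ii) and (iii) are the three conclusions of the original theorem, except that the third is asserted there without (2). Condition (2) says that $Y$ does not take both signs given $X$. It holds for densities and for nonnegative responses. Section 5 shows that it can fail under the original hypotheses. It also shows that $O_p(1)$ in (ii) cannot in general be replaced by $o_p(1)$.

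The idea of the proof is as follows. Let $m=(\underline\xi\bar\xi_n)^{1/2}$. After optimizing over $A$, problem (1) chooses $s$ to minimize

$$\max_{\underline\xi\le\xi\le\bar\xi_n}(\xi/m)^{s-r}\,\xi^r|\hat\phi(\xi)|.$$

By Lemma 2, the factor $\xi^r|\hat\phi(\xi)|$ is uniformly close to $G(\xi)$, so the criterion stays bounded at $s=r$. One fixed frequency makes it diverge for all $s<r$, and one frequency in the top octave makes it diverge for all $s>r$.

### 2.4 Inference

The limits in Theorem 1 are the ones needed to bound the bias. Consider the kernel estimator $\hat f(x)=\hat E[Yh^{-1}K((x-X)/h)]$ with a deterministic bandwidth $h=h_n$.

**Assumption 4** *$K$ is real, bounded and integrable, and its Fourier transform $\kappa$ equals one on $[-\kappa_0,\kappa_0]$ for some $\kappa_0>0$.*

Schennach's plug-in bias bound and its population counterpart are

$$\hat\beta=\frac1{2\pi}\int|1-\kappa(h\xi)|\min\{\hat B,\hat A|\xi|^{-\hat r}\}\,d\xi,\qquad\beta=\frac{A^*h^{r-1}}{2\pi}\int\frac{|1-\kappa(w)|}{|w|^r}\,dw.$$

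**Corollary 1** *Let Assumptions 1–4 hold and $h\to0$. Then $\sup_x|E\hat f(x)-f(x)|\le\beta$ for all large $n$, and $\hat\beta/\beta\to1$ almost surely.*

*Suppose in addition that $Y=1$, $f(x)>0$, $nh\to\infty$ and $nh^{2r-1}=O(1)$. Then*

$$\liminf_{n\to\infty}P\Big[|\hat f(x)-f(x)|\le\hat\beta+z_{\alpha/2}\hat\sigma\Big]\ge1-\alpha,$$

*where $\hat\sigma^2=(nh)^{-1}\max\{\hat f(x),0\}\int K^2$ and $z_{\alpha/2}$ is the standard normal quantile of order $1-\alpha/2$.*

This covers $h\asymp n^{-1/(2r-1)}$, at which the bias bound and the standard deviation have the same order. Like the original theorem, all our results concern a fixed distribution of $(X,Y)$. No uniformity over $\mathcal F^r$ is claimed.

## 3 Discussion

The original proof has four components.

1. It splits $f^{(r-1)}$ into steps and an absolutely continuous part, and shows that the latter is negligible (Lemmas 5 and 6 there).
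2. It applies the recurrence theorem of Birkhoff (1931) to the trigonometric sum generated by the steps (Theorem 5, Corollary 2 and Lemma 7 there).
3. It locates the contact point for each incorrect slope and bounds the gaps between successive contact points.
4. It controls $\hat\phi-\phi$ by Bernstein's inequality, with separate calculations for bounded and unbounded $Y$ (Lemma 4 there).

Here, one application of dominated convergence replaces the first two components. The third disappears, because a maximum is bounded below by its value at any convenient point. The resulting bounds also hold simultaneously over the infinitely many incorrect exponents. The fourth becomes a single calculation without truncation. We keep three ideas from Schennach: the integration by parts, the use of a grid with a Lipschitz bound, and the picture in which low frequencies exclude flat lines while high frequencies exclude steep ones.

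Neither of our two tools is new. Recovering an atom by averaging a Fourier transform is the device underlying Wiener's lemma (Wiener (1924); see Katznelson (1976)). The exponential bound in the proof of Lemma 2 is an uncentered form of Lemmas 2.1 and B.1 of Bercu and Touati (2008). Pointwise inequalities like the one we derive it from appear in Delyon (2009) and Catoni (2012). Our contribution is to show that these tools and two test frequencies suffice for the theorem.

Uniform bounds for empirical characteristic functions also have a long history, for instance Csörgő and Totik (1983) and Neumann and Reiß (2009, Theorem 4.1). The latter result loses an arbitrarily small extra power of the logarithm, which Assumption 3 does not allow. Finally, the lower bound in Lemma 1 is a Fourier analogue of the self-similarity condition of Giné and Nickl (2010). Here it follows from the presence of a jump.

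## 4 Extensions

Once Lemma 2 is available, the proof of Theorem 1(i)–(ii) works one sample path at a time. Random frequency windows therefore need no further probability estimates.

**Corollary 2** *Let Assumptions 1 and 2 hold, with $E[X^2]<\infty$. Let $\tau_n>0$ be possibly random thresholds such that $\tau_n\to0$ and $\tau_n/t_n\to\infty$ almost surely. In (1), use the lower cutoff $\underline\xi_n=\widehat{\mathrm{Var}}[X]^{-1/2}$, and let $\bar\xi_n$ be the largest $\xi\in[0,n^{1/4}\underline\xi_n]$ with $|\hat\phi(\xi)|\ge\tau_n$. Then the conclusions of Theorem 1 hold, with $A^*$ defined by $\underline\xi=\mathrm{Var}[X]^{-1/2}$.*

This includes the rule in Theorem 2 of Schennach (2015). There, $\tau_n$ is a constant multiple of $(\hat E[Y^2])^{1/2}t_n(\ln n)^p$, with $p=1$ or $p=3/2$.

## 5 Examples

The first two examples satisfy all the hypotheses of the original theorem, for instance with $\bar\xi_n=n^{1/8}$. They explain the form of parts (ii) and (iii) of Theorem 1.

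**The limit of $\hat A$.** Let $Y=1$ and $f(x)=e^{-|x|}/2$. The derivative rises from $0$ to $1/2$, jumps to $-1/2$ and returns to $0$. Thus $r=2$ and $A_0=2$. But $G(\xi)=\xi^2/(1+\xi^2)$, so $\hat A\to A^*=1$ for every $\underline\xi$. The last step of the original proof identifies $\sup G$ with $A_0$, and this identification fails here.

**The limit of $\hat B$.** Keep this distribution for $X$. Let $Y$ be independent of $X$, taking the values $3$ and $-1$ with equal probability. Then $f$ is unchanged and $B_0=1$, whereas $\hat B\to E|Y|=2$.

By Corollary 1, neither discrepancy harms the bias bound.

**The height of the recurrent peaks.** Lemma 7 of Schennach (2015) asserts that, for almost all coefficients, $|\sum_jA_je^{i\xi x_j}|$ returns arbitrarily close to $\sum_j|A_j|$. For equally spaced $x_j$ this can fail:

$$|1+e^{i\xi}-e^{2i\xi}|=|1-2i\sin\xi|\le\sqrt5<3,$$

and a gap persists for all nearby coefficients. Lemma 1 asks only for a positive height, so the arithmetic of the jump locations plays no role in our proof.

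## 6 Conclusion

The envelope estimator finds the integer $r$ because $\xi^r|\phi(\xi)|$ is bounded while its maximum over each high octave stays away from zero. Bounded variation of $f^{(r-1)}$ gives the first property, and a single jump gives the second. Under Assumptions 1 and 3, both properties carry over to the empirical transform on the fitting window.

## References

Bercu, B., and A. Touati (2008): "Exponential inequalities for self-normalized martingales with applications," *Annals of Applied Probability*, 18, 1848–1869.

Birkhoff, G. D. (1931): "Proof of the ergodic theorem," *Proceedings of the National Academy of Sciences*, 17, 656–660.

Catoni, O. (2012): "Challenging the empirical mean and empirical variance: A deviation study," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48, 1148–1185.

Csörgő, S., and V. Totik (1983): "On how long interval is the empirical characteristic function uniformly consistent?" *Acta Scientiarum Mathematicarum*, 45, 141–149.

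Delyon, B. (2009): "Exponential inequalities for sums of weakly dependent variables," *Electronic Journal of Probability*, 14, 752–779.

Giné, E., and R. Nickl (2010): "Confidence bands in density estimation," *Annals of Statistics*, 38, 1122–1170.

Katznelson, Y. (1976): *An Introduction to Harmonic Analysis*, 2nd ed. Dover, New York.

Neumann, M. H., and M. Reiß (2009): "Nonparametric estimation for Lévy processes from low-frequency observations," *Bernoulli*, 15, 223–248.

Schennach, S. M. (2015): "A bias bound approach to nonparametric inference," cemmap Working Paper CWP71/15.

Schennach, S. M. (2020): "A bias bound approach to non-parametric inference," *Review of Economic Studies*, 87, 2439–2472.

Wiener, N. (1924): "The quadratic variation of a function and its Fourier coefficients," *Journal of Mathematics and Physics*, 3, 72–94.

## A Proofs

**Proof of Lemma 1.** The signed measure $\mu=df^{(r-1)}$ has total variation $A_0$ and an atom at some point $x_0$. Integrate by parts $r$ times on $(-R,R]$ and let $R\to\infty$. The boundary terms vanish by Definition 1(iii), leaving

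$$\psi(\xi):=\int e^{i\xi x}\mu(dx)=(-i\xi)^r\phi(\xi).$$

Hence $G=|\psi|\le A_0$ on $(0,\infty)$. By Fubini's theorem,

$$\max_{[T,2T]}G\ \ge\ \left|\frac1T\int_T^{2T}e^{-i\xi x_0}\psi(\xi)\,d\xi\right|=\left|\int\left(\frac1T\int_T^{2T}e^{i\xi(x-x_0)}d\xi\right)\mu(dx)\right|.$$

The inner average equals $1$ at $x=x_0$. Elsewhere its modulus is at most $\min\{1,\,2/(T|x-x_0|)\}$. By dominated convergence with respect to $|\mu|$, the right side tends to $|\mu(\{x_0\})|>0$. ■

**Proof of Lemma 2.** For all real $z$,

$$e^{z-z^2/2}\le1+z+z^2/2.$$

Indeed, $\ln(1+z+z^2/2)-z+z^2/2$ vanishes at zero, and its derivative $z(2+z+z^2)/(2+2z+z^2)$ has the sign of $z$.

Let $U$ be a real function of $(X,Y)$ with $|U|\le|Y|$. Taking $z=t_nU$ gives

$$E\,e^{t_nU-t_n^2Y^2/2}\le1+t_nE[U]+t_n^2E[Y^2]/2\le e^{t_nE[U]+t_n^2E[Y^2]/2}.$$

Put $V_n=(\hat E[Y^2]+E[Y^2])/2$. By independence,

$$E\exp\Big\{nt_n\big(\hat E[U]-E[U]-t_nV_n\big)\Big\}\le1.$$

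Since $nt_n^2=\ln n$, Markov's inequality yields

$$P\big[\hat E[U]-E[U]>(4+V_n)t_n\big]\le n^{-4}.$$

Apply this to $U=\pm Y\cos(\xi X)$ and $U=\pm Y\sin(\xi X)$ at the points $\xi=j/n$, $1\le j\le n^2$. The total failure probability is at most $4n^{-2}$, which is summable. Moreover, $\hat\phi-\phi$ is Lipschitz with constant $L_n=\hat E|XY|+E|XY|$. By the Borel–Cantelli lemma, almost surely for all large $n$,

$$\sup_{0\le\xi\le n}|\hat\phi(\xi)-\phi(\xi)|\le\sqrt2\,(4+V_n)t_n+L_n/n.$$

Both $V_n$ and $L_n$ are almost surely bounded, by the strong law of large numbers. ■

**Proof of Theorem 1.** Write $a=\underline\xi$, $b=\bar\xi_n$, $m=\sqrt{ab}$ and $\hat G(\xi)=\xi^r|\hat\phi(\xi)|$. Assumption 3 implies $b\le n$ eventually, so Lemma 2 gives

$$\max_{[a,b]}|\hat G-G|=O(t_nb^r)\to0\tag{3}$$

almost surely. Fix a sample path on which (3) holds. By Lemma 1 and (3), there are a constant $c>0$, a fixed $u>a$ and points $v_n\in[b/2,b]$ such that, for all large $n$,

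$$\hat G(u)\ge c,\qquad\hat G(v_n)\ge c,\qquad u\le m\le v_n.$$

The objective in (1) equals $\ln(b/a)\cdot\ln(Am^{-s})$. For a given $s$, its unique minimizer is the least feasible constant, $\hat A(s)=\max_{[a,b]}\xi^s|\hat\phi(\xi)|>0$. So (1) amounts to minimizing over $s$ the quantity

$$M_n(s):=m^{r-s}\hat A(s)=\max_{a\le\xi\le b}(\xi/m)^{s-r}\hat G(\xi).$$

By (3), $M_n(r)=\hat A(r)=\max_{[a,b]}\hat G\to A^*<\infty$. Evaluating at $\xi=u$ and at $\xi=v_n$ gives

$$\inf_{s\le r-1}M_n(s)\ge c\,\frac mu\to\infty,\qquad\inf_{s\ge r+1}M_n(s)\ge c\,\frac{v_n}m\ge\frac c2\sqrt{\frac ba}\to\infty.$$

Thus $r$ is eventually the unique minimizer, and then $\hat A=\hat A(r)\to A^*$. This proves (i) and (ii).

For (iii), $\hat B$ has mean $E|Y|$ and variance at most $E[Y^2]/n$, so Chebyshev's inequality gives the rate. Also $B_0=E\big|E[Y|X]\big|\le E|Y|$, with equality exactly when (2) holds. ■

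**Proof of Corollary 1.** The function $f$ is continuous, and $\phi$ is integrable by Lemma 1. Fourier inversion gives

$$f(x)-E\hat f(x)=\frac1{2\pi}\int(1-\kappa(h\xi))\phi(\xi)e^{-i\xi x}d\xi.$$

Only frequencies $|\xi|\ge\kappa_0/h$ contribute. Once $\kappa_0/h\ge\underline\xi$, we have $|\phi(\xi)|\le A^*|\xi|^{-r}$ at all of them, because $|\phi|$ is even. The substitution $w=h\xi$ then bounds the bias by $\beta$. The integral defining $\beta$ is finite, and it is positive because $\kappa$ vanishes at infinity.

Almost surely, $\hat r=r$ eventually, $\hat A(h/\kappa_0)^r\to0$ and $\hat B\to E|Y|>0$. So the minimum in $\hat\beta$ eventually equals $\hat A|\xi|^{-r}$ at every contributing frequency. Hence $\hat\beta/\beta=\hat A/A^*\to1$.

Now impose the additional conditions. Since $f$ is bounded and continuous, dominated convergence gives

$$nh\,\mathrm{Var}[\hat f(x)]=\int K^2(w)f(x-hw)\,dw-h\big(E\hat f(x)\big)^2\to f(x)\int K^2>0.$$

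In particular, $\hat f(x)\to f(x)$ and $\hat\sigma^2/\mathrm{Var}[\hat f(x)]\to1$ in probability. The standardized summands of $\hat f(x)$ are uniformly $O((nh)^{-1/2})$, so Lindeberg's theorem shows that $(\hat f(x)-E\hat f(x))/\hat\sigma$ is asymptotically standard normal. Finally, $nh^{2r-1}=O(1)$ gives $\beta/\hat\sigma=O_p(1)$. Therefore

$$\frac{|\hat f(x)-f(x)|-\hat\beta}{\hat\sigma}\le\frac{|\hat f(x)-E\hat f(x)|}{\hat\sigma}+\frac{\beta-\hat\beta}{\hat\sigma},$$

where the last term is $o_p(1)$. The coverage statement follows. ■

**Proof of Corollary 2.** All statements below hold almost surely. The strong law gives $\underline\xi_n\to\underline\xi\in(0,\infty)$. By Lemma 2, any fixed $\xi>0$ with $\phi(\xi)\ne0$ eventually satisfies $|\hat\phi(\xi)|\ge\tau_n$. Lemma 1 supplies arbitrarily large such $\xi$. Hence $\bar\xi_n$ is eventually well defined and tends to infinity.

Since $\bar\xi_n\le n$ eventually, the two lemmas also give

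$$A_0\bar\xi_n^{-r}\ge|\phi(\bar\xi_n)|\ge\tau_n-O(t_n)\ge\tau_n/2$$

for large $n$. Thus $t_n\bar\xi_n^{\,r}\le2A_0t_n/\tau_n\to0$. The proof of Theorem 1 now applies with $a=\underline\xi_n$ and a fixed $u>\underline\xi$. Continuity of $G$ ensures that $\max_{[a,b]}G\to A^*$ still holds. ■
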